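\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\M{{\mathcal M}}

\begin{document}
\title{Discrepancy principle for DSM in real time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle\thispagestyle{empty}

\begin{abstract}
Let $Ay=f$, where $A$ is a bounded linear operator between $L^2$ spaces of
Hilbert-space-valued functions of time $t\in(0,b)$, and let
$\|f_\delta-f\|\le\delta$. A method works in real time if its output on $(0,t)$
depends only on the data on $(0,t)$. We determine how much accuracy this
requirement can cost when the smoothness of $y$ is unknown.

Suppose that $y$ lies in an unknown member $M$ of a family of balls of
$2$-uniformly convex seminorms with constant $\mu$, and that the family is a
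union of $m$ chains under inclusion. Suppose that error bounds $\rho(M)$,
bounded away from zero, can be met with hindsight on every interval $(0,t)$.
We prove that a real-time method, governed by a running discrepancy principle,
has error at most
\[ 36\sqrt{(1+\ln m)/\mu}\;\rho(M). \]
If the operator and the classes are time-invariant, it suffices that one
off-line method meets the bounds on $(0,b)$. The orders in $m$ and in $\mu$ are
each sharp. For linear images of $L^q$ balls the loss is bounded for all
operators exactly when $1<q\le2$. For finite families of ellipsoids that are
regular in time, the method is a version of the DSM (dynamical systems method).

We also prove that a real-time method converging for every $y$ exists if and
only if, for each $t$, the exact data on $(0,t)$ determine $y$ on $(0,t)$.
Another version of the principle handles a known noise bound that grows with
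time.
\end{abstract}

\section{Introduction.}\label{S:1}

Let $H_0$ and $Y_0$ be real separable Hilbert spaces with norms $|\cdot|$, let
$0<b<\infty$, and let $A$ be a bounded linear operator from $H:=L^2(0,b;H_0)$
to $Y:=L^2(0,b;Y_0)$. Consider the problem of recovering $y$ from $f_\delta$,
where
\be\label{e1} Ay=f,\qquad \|f_\delta-f\|\le\delta, \ee
and $t\in(0,b)$ is physical time. Volterra equations of the first kind and
equations $A(t)y(t)=f(t)$ are examples. In both spaces, $P_t$ denotes
multiplication by the indicator of $(0,t)$, and $\Theta_h$ denotes the delay:
$(\Theta_hx)(s)=x(s-h)$ for $s>h$, and $(\Theta_hx)(s)=0$ otherwise.

A \emph{method} is any map $R$ from $Y$ to measurable $H_0$-valued functions.
It works \emph{in real time} if
\be\label{e2}
 P_tg=P_tg'\quad\Longrightarrow\quad P_tRg=P_tRg',\qquad 0\le t\le b.
\ee
Sequential and online regularization methods are studied, for example, in
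\cite{La}, \cite{OK} and \cite{JNV}. For off-line methods one knows how to
choose the regularization parameter from the data without losing the optimal
order of accuracy (see \cite{MP}). We ask whether this can be done in real time.
The difficulty is that an output cannot be withdrawn. The errors made with all
the parameters that the data later reject remain in the reconstruction.

Our starting point is the rule of Ramm \cite{R}. He stops a version of the
dynamical systems method (DSM) when a weighted integral of discrepancies along
the trajectory reaches $c\delta$. In \cite{R} the data are given in advance and
time is artificial, but a rule of this form looks only at the past. We use such
a rule in physical time.

Let $p:H\to[0,\infty]$ be a seminorm on a linear subspace $D$ and be infinite
outside $D$. We call $p$ \emph{$\mu$-convex}, $0<\mu\le1$, if
\be\label{e3}
 p(x+h)^2+p(x-h)^2\ge 2p(x)^2+2\mu\,p(h)^2,\qquad x,h\in D.
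\ee
The set $M=\{x:p(x)\le1\}$ is then a \emph{$\mu$-convex class}, and we write
$p=p_M$. Ellipsoids, for which $p^2$ is a quadratic form, are $1$-convex. The
$L^q$ norm, $1<q\le2$, satisfies \eqref{e3} with $\mu=q-1$ (see \cite{BCL}).
Since \eqref{e3} passes to quotient norms, every bounded linear image of an
$L^q$ ball is a $(q-1)$-convex class. Put
\be\label{e4}
 \omega(M,\delta):=\sup\{\|P_tx\|:\ x\in M,\ \|P_tAx\|\le\delta,\ 0\le t\le b\}.
\ee

To each class we attach a real-time filter (Lemma~\ref{L:1}). It has a simple
form for a \emph{regular ellipsoid}. By this we mean a set
$M=\{Bw:w\in V,\ \|w\|\le1\}$, where $V$ is a Hilbert space, $(Bw)(t)=B(t)w$,
$(ABw)(t)=G(t)w$, and the bounded operators $B(t)$, $G(t)$ are norm-continuous on
$[0,b]$. The filter is then the following DSM with a parameter $a$:
\be\label{e5}
\begin{gathered}
 \dot v_a(t)=-T_a(t)^{-1}G(t)^*\big[G(t)v_a(t)-f_\delta(t)\big],\quad v_a(0)=0,
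 \qquad u(t)=B(t)v_a(t),\\
 T_a(t):=\delta^2I+\int_0^t\big[G(s)^*G(s)-aB(s)^*B(s)\big]\,ds .
\end{gathered}
\ee
The class is abandoned at the first time $t$ at which
\be\label{e6}
 \int_0^t|G(s)v_0(s)-f_\delta(s)|^2\,ds=c^2\delta^2,\qquad c:=\tfrac32 .
\ee

We now define the method in general. Let $\M=\M_1\cup\dots\cup\M_m$ be a family
of $\mu$-convex classes, where each $\M_l$ is a \emph{chain}, that is, totally
ordered by inclusion. Let $\rho:\M\to(0,\infty)$ satisfy $\inf\rho>0$. For
$k\ge1$ put
\[
 r_k:=2^k\inf\rho,\qquad a_k:=\frac{\delta^2}{r_k^2},\qquad
 p_{kl}:=\inf\{p_M:\ M\in\M_l,\ \rho(M)<r_k\}.
\]
Pairs $(k,l)$ for which there is no such $M$ are omitted. Let $u_{kl}$ be the
output, for the data $f_\delta$, of the filter of Lemma~\ref{L:1} with the
seminorm $\delta p_{kl}$ and the parameter $a_k$. Its stopping time is given by
the discrepancy principle
\be\label{e7}
 \tau_{kl}:=\sup\Big\{t\in[0,b]:\
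 \inf_x\big[\delta^2p_{kl}(x)^2+\|P_t(Ax-f_\delta)\|^2\big]<c^2\delta^2\Big\}.
\ee
Put $t_0:=0$ and $t_k:=\max_l\tau_{kl}$. For $t<t_k$ let $u_k(t)$ be the
arithmetic mean of those $u_{kl}(t)$ for which $\tau_{kl}>t$. Define
\be\label{e8}
 u_\delta(t):=u_k(t)\quad\hbox{for}\quad t_{k-1}\le t<t_k,
\ee
and $u_\delta(t):=0$ for $t\ge\sup_kt_k$. Thus at each moment one uses the most
accurate classes that the data have not yet refuted. For a finite family of
regular ellipsoids, $u_{kl}$ can be computed from \eqref{e5}, and \eqref{e7}
reduces to \eqref{e6} (Lemma~\ref{L:2}).

Our main theorem compares this method with arbitrary methods that have the
benefit of hindsight.

\begin{theorem}\label{T:1}
Let $\M$ and $\rho$ be as above, and let one of the following conditions hold.
\begin{itemize}
\item[(a)] For every $t\in(0,b]$ there is a method $S_t$ such that
$\|P_t(S_tP_tf_\delta-y)\|\le\rho(M)$ whenever $y\in M\in\M$ and \eqref{e1} holds.
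\item[(b)] $m=1$ and $\rho(M)\ge\omega(M,\delta)$ for all $M\in\M$.
\item[(c)] $A\Theta_h=\Theta_hA$ and $\Theta_hM\subset M$ for all $h\ge0$ and
$M\in\M$, and the method required in (a) exists for $t=b$.
\end{itemize}
Then the method \eqref{e7}--\eqref{e8} works in real time, and
\be\label{e9}
 \|u_\delta-y\|\le36\sqrt{\frac{1+\ln m}{\mu}}\;\rho(M)
\ee
whenever $y\in M\in\M$ and \eqref{e1} holds.

Conversely, if some real-time method has error at most $\rho(M)$ on every
$M\in\M$, then (a) holds and $\rho(M)\ge\omega(M,\delta)$.
\end{theorem}

\begin{remark}\label{R:1}
Let $(Ay)(t)=\int_0^tK(t-s)y(s)\,ds$ with an arbitrary $K\in L^1(0,b)$. This
includes infinitely smoothing kernels, such as that of the sideways heat
equation. Fix $q\in(1,2]$ and consider the Sobolev-type classes
\[
 \{\varphi_\nu*v:\ \|v\|_{L^q}\le L\},\qquad
 \varphi_\nu(s):=\frac{s^{\nu-1}e^{-s}}{\Gamma(\nu)},\qquad \nu>\frac1q-\frac12 .
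\]
They are invariant under delays, and they increase when $L$ increases or $\nu$
decreases. Since $\|\Theta_{b-t}x\|=\|P_tx\|$, one may restrict \eqref{e4} to
$t=b$. So $\omega$ is the usual modulus of continuity, which is a lower bound for
the worst-case error of every off-line method. Apply (b) to any chain of these
classes that has a smallest member. The real-time method, which does not know the
class, is then within the factor $36/\sqrt{q-1}$ of the best off-line method
that knows it.
\end{remark}

Section~\ref{S:2} contains the proof of Theorem~\ref{T:1} and three further
results. Theorem~\ref{T:2} shows that the dependence on $m$ and $\mu$ in
\eqref{e9} is unavoidable. Theorem~\ref{T:3} characterizes the equations that can
be regularized in real time without any smoothness assumption.
Theorem~\ref{T:4} treats noise that accumulates with time.

For one known ellipsoid, Lemma~\ref{L:1} is essentially Arveson's distance
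formula \cite{Ar}. Equation \eqref{e5} and its energy identity belong to
$H^\infty$ filtering, and the case $a=0$ is recursive least squares
(see \cite{HSK}). Minimax filters for finite sets of models are studied in
\cite{KR}. We compare consecutive levels as in Lepskii's principle \cite{Le}, and
we average over surviving classes as in the halving algorithm \cite{Li}. Uniform
convexity plays a similar role in online learning \cite{SST}. To our knowledge,
the comparison \eqref{e9} for general operators and unknown, non-Hilbertian
classes is new, as are its sharpness and Theorems~\ref{T:3} and~\ref{T:4} in this
generality. We make no claim about computational cost or about the optimality of
the number $36$.

\section{Proofs.}\label{S:2}

If $\omega=\omega(M,\delta)$ and $p_M(x)$ are finite, then homogeneity and
\eqref{e4} give $\|P_tx\|\le\omega\max\{p_M(x),\|P_tAx\|/\delta\}$. Hence
\be\label{e10}
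 \delta^2\|P_tx\|^2\le\omega^2\big[\delta^2p_M(x)^2+\|P_tAx\|^2\big].
\ee
The first lemma turns an estimate of this kind into a real-time filter.

\begin{lemma}\label{L:1}
Let $p$ be $\mu$-convex with domain $D$, let $a>0$, and assume that
\be\label{e11}
 a\|P_tx\|^2\le p(x)^2+\|P_tAx\|^2,\qquad x\in D,\quad 0\le t\le b.
\ee
Then there is a real-time method $R:Y\to H$ such that, for all $g\in Y$,
\be\label{e12}
 \mu a\|P_t(Rg-x)\|^2\le p(x)^2+\|P_t(Ax-g)\|^2,\qquad x\in D,\quad 0\le t\le b.
\ee
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:1}]
Put $\kappa:=\mu a$. Fix $g$ and a partition $\pi$: $0=s_0<\dots<s_N=b$. We
define $u$ successively on the intervals $(s_{i-1},s_i)$ so that
\[
 J_i(x):=p(x)^2+\|P_{s_i}(Ax-g)\|^2-\kappa\|P_{s_i}(x-u)\|^2\ge0,\qquad x\in D.
\]
This holds for $i=0$. Suppose that it holds for $i-1$. Put
$\Delta:=P_{s_i}-P_{s_{i-1}}$ and
\be\label{e13}
 F(x):=p(x)^2+\|P_{s_i}(Ax-g)\|^2-\kappa\|P_{s_{i-1}}(x-u)\|^2 .
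\ee
Then $F\ge J_{i-1}$, so $F_*:=\inf_DF\ge0$. From \eqref{e3}, \eqref{e11} and
$\mu\le1$ we get
\begin{align*}
 F(x+h)+F(x-h)-2F(x)
 &\ge2\big[\mu p(h)^2+\|P_{s_i}Ah\|^2-\kappa\|P_{s_{i-1}}h\|^2\big]\\
 &\ge2\kappa\|\Delta h\|^2 .
\end{align*}
Thus $F(x)-\kappa\|\Delta x\|^2$ is midpoint convex on $D$. It is continuous on
lines, hence convex. Therefore, for $0<\lambda<1$ and $x,x'\in D$,
\be\label{e14}
 F_*+\kappa\lambda(1-\lambda)\|\Delta(x-x')\|^2\le\lambda F(x)+(1-\lambda)F(x').
\ee
Let $F(x_n)\to F_*$. By \eqref{e14} with $\lambda=1/2$, the sequence $\Delta x_n$
converges, and its limit $z$ does not depend on the minimizing sequence. In
\eqref{e14} take $x'=x_n$, let $n\to\infty$, subtract $F_*$, divide by $\lambda$,
and let $\lambda\to0$. This gives
\[ F(x)\ge F_*+\kappa\|\Delta x-z\|^2 . \]
Set $\Delta u:=z$. Then $J_i\ge F_*\ge0$, which completes the induction.

Write $u=R_\pi g$. By construction, $P_{s_i}u$ depends only on $P_{s_i}g$. So
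$R_\pi$ satisfies \eqref{e2} and \eqref{e12} at all $t\in\pi$. Taking $x=0$ and
$t=b$ gives $\|R_\pi g\|\le\kappa^{-1/2}\|g\|$.

Order the partitions by refinement. The net $R_\pi$ lies in a product, over
$g\in Y$, of weakly compact balls of $H$. It therefore has a cluster point $R$.
For fixed $t$, conditions \eqref{e2} and \eqref{e12} define a closed subset of
this product, and this subset contains $R_\pi$ whenever $t\in\pi$. Hence $R$
satisfies both conditions for every $t$.
\end{proof}

If the data arrive in finitely many frames, the last step is not needed, and the
filter consists of minimizing the convex functionals \eqref{e13}. For regular
ellipsoids it is explicit in continuous time as well.

\begin{lemma}\label{L:2}
Let $M$ be a regular ellipsoid, let $a\ge0$, and let
$a\,\omega(M,\delta)^2<\delta^2$. Then \eqref{e5} has a unique solution on
$[0,b]$. The map $f_\delta\mapsto u$ works in real time and satisfies \eqref{e12}
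with $p=\delta p_M$ and $\mu=1$. Moreover,
\be\label{e15}
 \int_0^t|G(s)v_0(s)-f_\delta(s)|^2ds
 =\inf_x\big[\delta^2p_M(x)^2+\|P_t(Ax-f_\delta)\|^2\big].
\ee
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:2}]
We have $p_M(x)=\min\{\|w\|:Bw=x\}$. By \eqref{e10},
\[
 (T_a(t)w,w)=\delta^2\|w\|^2+\|P_tABw\|^2-a\|P_tBw\|^2
 \ge(\delta^2-a\omega^2)\|w\|^2 .
\]
So \eqref{e5} is a linear equation with a norm-continuous coefficient and an
integrable forcing term. It has a unique absolutely continuous solution, and
\eqref{e2} holds.

Fix $w\in V$ and put $e:=v_a-w$, $\eta:=f_\delta-Gw$. Almost everywhere,
\[
 \frac{d}{dt}(T_ae,e)=|Ge|^2-a|Be|^2-2(Ge-\eta,Ge)
 =|\eta|^2-|Ge-\eta|^2-a|Be|^2 .
\]
Integration yields
\begin{multline*}
 (T_a(t)e(t),e(t))+\int_0^t|Gv_a-f_\delta|^2ds+a\|P_t(u-Bw)\|^2\\
 =\delta^2\|w\|^2+\|P_t(ABw-f_\delta)\|^2 .
\end{multline*}
This implies \eqref{e12}. For $a=0$ the left side is smallest at $w=v_0(t)$,
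which gives \eqref{e15}.
\end{proof}

\begin{lemma}\label{L:3}
Each of the conditions (a), (b), (c) implies the following. If $x\in M\in\M$,
$x'\in M'\in\M$ and $\|P_tA(x-x')\|\le2\delta$, then
\be\label{e16}
 \|P_t(x-x')\|\le2\max\{\rho(M),\rho(M')\}.
\ee
In particular, $\omega(M,\delta)\le\rho(M)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:3}]
Assume (a) and put $g:=P_tA(x+x')/2$. The data $g+(I-P_t)Ax$ and $g+(I-P_t)Ax'$
are within $\delta$ of $Ax$ and $Ax'$, respectively, and both equal $g$ on
$(0,t)$. So $P_tS_tg$ is within $\rho(M)$ of $P_tx$ and within $\rho(M')$ of
$P_tx'$. This gives \eqref{e16}.

Under (b) we may assume that $M\subset M'$. Then $(x-x')/2\in M'$, and
\eqref{e16} follows from \eqref{e4}.

Under (c), apply the argument for (a) at time $b$ to $\Theta_{b-t}x$ and
$\Theta_{b-t}x'$, and use the identity $\|\Theta_{b-t}z\|=\|P_tz\|$ in $H$ and
in $Y$.

The last assertion is the case $M'=M$, $x'=-x$.
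\end{proof}

From here to the end of the proof of \eqref{e9}, assume one of (a), (b), (c).
The seminorms of a chain are totally ordered. So at any two points $p_{kl}$ is
approximated by a single $p_M$, and it follows that $p_{kl}$ is a $\mu$-convex
seminorm. By Lemma~\ref{L:3} and \eqref{e10}, condition \eqref{e11} holds for
$p=\delta p_{kl}$ and $a=a_k$. Hence the functions $u_{kl}$ are well defined.

Call $x$ \emph{$(k,t)$-admissible} if, for some $l$,
\be\label{e17}
 \delta^2p_{kl}(x)^2+\|P_t(Ax-f_\delta)\|^2<c^2\delta^2 .
\ee
Such an $x$ exists for every $t<t_k$. It remains admissible when $k$ increases
or $t$ decreases. In particular, $t_k\le t_{k+1}$.

\begin{lemma}\label{L:4}
If $t<t_k$ and $x$ is $(k,t)$-admissible, then
\be\label{e18}
 \|P_t(u_k-x)\|\le C_1r_k,\qquad C_1:=3c\sqrt{(1+\ln m)/\mu}.
\ee
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:4}]
Fix any $l$ and any $s<\min\{t,\tau_{kl}\}$. Choose $x'$ satisfying \eqref{e17}
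with this $l$ at time $s$. By \eqref{e12},
\[ \|P_s(u_{kl}-x')\|\le c\,r_k/\sqrt\mu . \]
Each of $x/c$ and $x'/c$ belongs to a class of $\M$ on which $\rho<r_k$. Also
$\|P_sA(x-x')\|<2c\delta$. Lemma~\ref{L:3} gives $\|P_s(x-x')\|\le2c\,r_k$.
Letting $s$ increase, we obtain
\be\label{e19}
 \int_0^{\min\{t,\tau_{kl}\}}|u_{kl}(s)-x(s)|^2ds\le\frac{9c^2r_k^2}{\mu}.
\ee

Renumber the chains so that $\tau_{k1}\ge\tau_{k2}\ge\cdots$. If $s<\tau_{kl}$,
then the mean defining $u_k(s)$ has at least $l$ terms. By convexity,
\[
 |u_k(s)-x(s)|^2\le\sum_{l:\ \tau_{kl}>s}\frac1l\,|u_{kl}(s)-x(s)|^2 .
\]
Integrate over $(0,t)$, and use \eqref{e19} and $\sum_{l\le m}1/l\le1+\ln m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:1}]
The infimum in \eqref{e7} is nondecreasing in $t$ and depends only on
$P_tf_\delta$. So $\min\{t,\tau_{kl}\}$ is determined by $P_tf_\delta$. The same
is true of $P_tu_{kl}$, and therefore of $P_tu_\delta$.

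Let $y\in M\in\M$, and let $n\ge1$ be the smallest integer with $r_n>\rho(M)$.
Then $r_n\le2\rho(M)$. Since $2<c^2$, the element $y$ is $(n,b)$-admissible.
Hence $t_n=b$, and Lemma~\ref{L:4} gives
\be\label{e20} \|u_n-y\|\le C_1r_n . \ee

It remains to estimate the errors made at the levels $k<n$. Comparing each
$u_k$ with $y$ would give a factor that grows with $n$. Instead we use the
identity
\be\label{e21}
 u_\delta=u_n+\sum_{k=1}^{n-1}P_{t_k}(u_k-u_{k+1}).
\ee
It holds because on $(t_{j-1},t_j)$ exactly the terms with $k\ge j$ are present,
and their sum is $u_j-u_n$.

For $t<t_k$ choose a $(k,t)$-admissible $x$. It is also $(k+1,t)$-admissible, so
Lemma~\ref{L:4} applies at both levels. Letting $t\to t_k$, we get
\be\label{e22}
 \|P_{t_k}(u_k-u_{k+1})\|\le C_1(r_k+r_{k+1})=3C_1r_k .
\ee
Since $\sum_{k<n}r_k<r_n$, relations \eqref{e20}--\eqref{e22} imply
\[ \|u_\delta-y\|\le4C_1r_n\le8C_1\rho(M). \]
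This is \eqref{e9}, because $24c=36$.

Conversely, if a real-time method $R$ has error at most $\rho(M)$ on every $M$,
then (a) holds with $S_t=R$. Lemma~\ref{L:3} then gives
$\omega(M,\delta)\le\rho(M)$.
\end{proof}

The next theorem shows that neither the number of chains nor the uniform
convexity can be ignored, even for a time-invariant operator.

\begin{theorem}\label{T:2}
Let $n\ge1$ be an integer, $b=n$, $H_0=Y_0=\mathbb R$, $A=\Theta_1$ and $\delta=1$.
\begin{itemize}
\item[(i)] There is a family of at most $m=2^n$ ellipsoids for which (a) holds
with $\rho\equiv\sqrt2$, while every real-time method has worst-case error at
least $\sqrt{\log_2m}$ on one of them.
\item[(ii)] There is a $\mu$-convex class $M$, with $\mu=1/n$ and
$\omega(M,\delta)\le\sqrt5$, on which every real-time method has worst-case
error at least $\mu^{-1/2}$.
\item[(iii)] For $q=1$ and for $2<q\le\infty$ there is a linear image $M$ of an
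$\ell^q$ ball, with $\omega(M,\delta)\le\sqrt2$, on which every real-time method
has worst-case error at least $n^{1/2}$ and $n^{1/2-1/q}$, respectively.
\end{itemize}
Consequently, a real-time error bound $C(q)\,\omega(M,\delta)$, valid for all
problems \eqref{e1} and all bounded linear images $M$ of $L^q$ balls, exists if
and only if $1<q\le2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T:2}]
Identify $\mathbb R^n$ with the functions that are constant on each interval
$(i-1,i)$. Let $S_t$ return $f_\delta(s+1)$ for $s<t-1$ and $0$ for $s\ge t-1$.
If $|y(s)|\le L$ for all $s$, then its error on $(0,t)$ is at most
$\sqrt{1+L^2}$. In the same way, $\omega(M,\delta)\le\sqrt{1+L^2}$ if all
elements of $M$ are bounded by $L$.

Let $y=\lambda\sigma$, where $\lambda>0$ and $\sigma\in\{-1,1\}^n$, and give a
real-time method the exact data. Its output $u$ on $(i-1,i)$ depends only on
$\sigma_1,\dots,\sigma_{i-1}$. Since $|u-\lambda|^2+|u+\lambda|^2\ge2\lambda^2$,
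one can choose the signs successively so that each interval contributes at least
$\lambda^2$ to the squared error. Thus the worst-case error is at least
$\lambda\sqrt n$ on every set that contains all the vectors $\lambda\sigma$.

For (i), take the segments with endpoints $\pm\sigma$.

For (ii), let $q=1+1/n$, and let $M$ be the image of the unit ball of
$\ell^q(\{-1,1\}^n)$ under the map $w\mapsto\sum_\sigma w_\sigma\sigma$. This
class is $(1/n)$-convex and contains every $\sigma$. Its elements are bounded by
$\|w\|_1\le2^{n(1-1/q)}\le2$.

For (iii) with $q=1$, use the same map, which now gives $L=1$. For $q>2$, take
the unit ball of $\ell^q$ in $\mathbb R^n$, with $L=1$ and $\lambda=n^{-1/q}$.

The last assertion follows from (iii) and case (b) of Theorem~\ref{T:1}.
\end{proof}

We turn to convergence without a priori information about $y$. The relevant
condition is uniqueness on every initial interval:
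\be\label{e23}
 P_tAx=0\quad\Longrightarrow\quad P_tx=0,\qquad x\in H,\quad 0\le t\le b.
\ee

\begin{lemma}\label{L:5}
Assume \eqref{e23}. For every orthoprojector $\Pi$ of finite rank in $H$ and
every $\varepsilon>0$ there is a number $\gamma$ such that
\be\label{e24}
 \|P_tx\|^2\le\|(I-\Pi)x\|^2+\varepsilon\|x\|^2+\gamma^2\|P_tAx\|^2,
 \qquad x\in H,\quad0\le t\le b.
\ee
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:5}]
Otherwise there are $s_n\in[0,b]$ and $x_n$, $\|x_n\|=1$, such that
\be\label{e25}
 \|P_{s_n}x_n\|^2>\|(I-\Pi)x_n\|^2+\varepsilon+n\|P_{s_n}Ax_n\|^2 .
\ee
Along a subsequence, $s_n\to t$ and $x_n\to x$ weakly. Since $P_{s_n}\to P_t$
strongly, $P_{s_n}Ax_n\to P_tAx$ weakly. By \eqref{e25} this limit is $0$. So
$P_tx=0$, and
\[ \|P_{s_n}x_n\|\le\|x_n-x\|+o(1). \]
Moreover, $\Pi(x_n-x)\to0$ in norm, and the weak convergence gives
\[ \|x_n-x\|^2=\|(I-\Pi)x_n\|^2-\|(I-\Pi)x\|^2+o(1). \]
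These two relations contradict \eqref{e25}.
\end{proof}

\begin{theorem}\label{T:3}
Real-time methods $R_\delta$ with the property
\be\label{e26}
 \lim_{\delta\to0}\ \sup_{\|f_\delta-Ay\|\le\delta}\|R_\delta f_\delta-y\|=0
 \qquad\hbox{for every }y\in H
\ee
exist if and only if \eqref{e23} holds. In that case one can take the method
\eqref{e7}--\eqref{e8} with a suitable chain of ellipsoids, which depends on
$\delta$ but not on $y$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T:3}]
If $P_tAx=0$, then a real-time method gives the same output on $(0,t)$ for the
data $Ax$ and $0$. So \eqref{e26} implies $P_tx=0$.

Assume \eqref{e23}. Let $\Pi_j$ be orthoprojectors of finite rank that increase
strongly to $I$, and put
\[ p_j(x)^2:=\|(I-\Pi_j)x\|^2+j^{-1}\|x\|^2,\qquad j\ge1 . \]
Then $p_j(x)$ decreases to $0$ for every $x$. By Lemma~\ref{L:5} there is a
nondecreasing sequence $\gamma_j\ge j$ such that
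$\|P_tx\|^2\le p_j(x)^2+\gamma_j^2\|P_tAx\|^2$ for all $x$ and $t$.

For $\lambda\ge\gamma_1\delta$ let $j(\lambda)$ be the largest $j$ with
$\gamma_j\delta\le\lambda$. The ellipsoids
$M_\lambda:=\{x:p_{j(\lambda)}(x)\le\lambda\}$ form a chain, and
$\omega(M_\lambda,\delta)\le\sqrt2\,\lambda$. Apply case (b) of
Theorem~\ref{T:1} with $\rho(M):=\max\{\omega(M,\delta),\delta\}$.

For any $j$, the element $y$ belongs to $M_\lambda$ with
$\lambda=\max\{p_j(y),\gamma_j\delta\}$, because $j(\lambda)\ge j$. Therefore
\[
 \|u_\delta-y\|\le36\sqrt2\,\inf_j\max\{p_j(y),\gamma_j\delta\}.
\]
The right side tends to $0$ as $\delta\to0$.
\end{proof}

\begin{remark}\label{R:2}
By Titchmarsh's theorem \cite{Ti}, if $K*x=0$ on $(0,t)$ for integrable $K$ and
$x$, then $K=0$ on $(0,t')$ and $x=0$ on $(0,t-t')$ almost everywhere, for some
$t'\in[0,t]$. So the convolution equation of Remark~\ref{R:1} can be regularized
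in real time exactly when $K$ does not vanish almost everywhere on any interval
$(0,t')$ with $t'>0$.
\end{remark}

So far only the total noise on $(0,b)$ was bounded. For long records it is more
natural to assume that
\be\label{e27}
 \|P_t(f_\delta-f)\|\le\delta(t),\qquad 0<t\le b,
\ee
where $\delta(t)$ is known, positive and nondecreasing, and to ask for an error
bound at every $t$. The parameter must then be allowed to move in both
directions.

From now on let $a_j:=4^{-j}a_0$ with $a_0>0$. Let $p_0\ge p_1\ge\cdots$ be
$\mu$-convex seminorms such that
\be\label{e28}
 \|P_tx\|^2\le p_j(x)^2+a_j^{-1}\|P_tAx\|^2\qquad\hbox{for all }x,\ t,\ j .
\ee
Let $u_j$ be the output of the filter of Lemma~\ref{L:1} with $p=\sqrt{a_j}\,p_j$
and $a=a_j$. Let $j(t)$ be the smallest $j$ for which
\be\label{e29}
 \inf_x\big[a_jp_j(x)^2+\|P_t(Ax-f_\delta)\|^2\big]<c^2\delta(t)^2 .
\ee
Put $u_\delta(t):=u_{j(t)}(t)$, or $u_\delta(t):=0$ if there is no such $j$. Both
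sides of \eqref{e29} are monotone in $t$, so $j(t)$ is measurable. The method
works in real time. The size of $y$ up to time $t$ is measured by
\[
 \beta_j(t):=\inf\{p_j(x):\ P_tx=P_ty,\ P_tAx=P_tAy\}.
\]

\begin{theorem}\label{T:4}
Assume \eqref{e27} and \eqref{e28}. Then, for all $t\in(0,b]$ and all $n\ge0$,
\be\label{e30}
 \sqrt\mu\,\|P_t(u_\delta-y)\|\le\frac{6\,\delta(t)}{\sqrt{a_n}}
 +4\Big(\sum_{j\ge n}\beta_j(t)^2\Big)^{1/2}.
\ee
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T:4}]
Write $\beta_j:=\beta_j(t)$. This sequence is nonincreasing, and we may assume
that $\beta_n<\infty$. At any time $s\le t$, the left side of \eqref{e29} is
nonincreasing in $j$ and is at most $a_j\beta_j^2+\delta(s)^2$. Hence $j(s)$
exists. By \eqref{e12},
\be\label{e31}
 \mu\|P_s(u_j-y)\|^2\le\beta_j^2+\delta(s)^2/a_j,\qquad s\le t .
\ee

Let $\chi_i$ be the indicator of the set $\{s\in(0,t):j(s)\le i\}$. For $s$ in
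this set there is an $x$ for which the bracket in \eqref{e29}, at time $s$, is
less than $c^2\delta(s)^2$ for both $j=i$ and $j=i+1$. Applying \eqref{e12} at
both levels gives
\[ \sqrt\mu\,\|P_s(u_i-u_{i+1})\|\le3c\,\delta(t)/\sqrt{a_i}. \]
Taking the supremum over such $s$, we get the same bound for
$\sqrt\mu\,\|\chi_i(u_i-u_{i+1})\|$. As in \eqref{e21},
\[ \chi_n(u_\delta-y)=\chi_n(u_n-y)+\sum_{i<n}\chi_i(u_i-u_{i+1}). \]
Since $\sum_{i<n}a_i^{-1/2}<a_n^{-1/2}$, it follows from \eqref{e31} that
\be\label{e32}
 \sqrt\mu\,\|\chi_n(u_\delta-y)\|\le\beta_n+(1+3c)\,\delta(t)/\sqrt{a_n}.
\ee

Now let $s<t$ and $j(s)=i+1$ with $i\ge n$. Then \eqref{e29} fails at time $s$
for $j=i$, so $(c^2-1)\delta(s)^2\le a_i\beta_i^2$. By \eqref{e31},
\[
 \mu\|P_s(u_{i+1}-y)\|^2\le\Big(1+\frac4{c^2-1}\Big)\beta_i^2\le5\beta_i^2 .
\]
Hence the set of these $s$ contributes at most $5\beta_i^2$ to
$\mu\|P_t(u_\delta-y)\|^2$. Summing over $i\ge n$ and using \eqref{e32}, we
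obtain \eqref{e30}.
\end{proof}

We have not proved \eqref{e30} with the single term $\beta_n(t)$ in place of the
square root of the sum. The difference does not matter for classes on which
$\beta_j$ decays geometrically, as in the following example.

\begin{remark}\label{R:3}
Let $A_0y(t)=f(t)$ with a fixed bounded operator $A_0$ and a moving solution,
and let
\[ \int_0^te^{-(t-s)}|f_\delta(s)-f(s)|^2ds\le\delta^2\qquad\hbox{for all }t. \]
Let $E_a$ and $F_a$ be the spectral projectors of $T:=A_0^*A_0$ and
$Q:=A_0A_0^*$ for the interval $[0,a]$. Multiply all functions by $e^{s/2}$.
Then Theorem~\ref{T:4} applies with $\delta(t)=\delta e^{t/2}$, $a_0=1$ and
$p_j(x)=\|E_{a_j}x\|$. Rule \eqref{e29} selects the largest $a=a_j$ for which
\[
 \int_0^te^{-(t-s)}\,a\,\big|(Q+aI)^{-1/2}F_af_\delta(s)\big|^2ds<c^2\delta^2 .
\]
This is an exponentially weighted discrepancy, as in \cite{R}, but the current
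value of $a$ is tested against the whole past. Suppose that $y(s)=T^{\nu/2}v(s)$
with $\nu>0$, and put $L(t)^2:=\int_0^te^{-(t-s)}|v(s)|^2ds$. Then
$\beta_j(t)\le e^{t/2}L(t)a_j^{\nu/2}$. Taking in \eqref{e30} the smallest $n$
with $L(t)a_n^{(\nu+1)/2}\le\delta$, we get, for every $t$,
\[
 \Big(\int_0^te^{-(t-s)}|u_\delta(s)-y(s)|^2ds\Big)^{1/2}
 \le C(\nu)\Big(\delta+L(t)^{\frac1{\nu+1}}\,\delta^{\frac\nu{\nu+1}}\Big).
\]
The method uses neither $\nu$ nor $L(t)$, and $C(\nu)$ does not depend on $t$
or $b$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ar} W.~Arveson, Interpolation problems in nest algebras,
J. Funct. Anal., 20 (1975), 208--233.

\bibitem{BCL} K.~Ball, E.~A.~Carlen, E.~H.~Lieb, Sharp uniform convexity and
smoothness inequalities for trace norms, Invent. Math., 115 (1994), 463--482.

\bibitem{HSK} B.~Hassibi, A.~H.~Sayed, T.~Kailath, Indefinite-Quadratic
Estimation and Control, SIAM, Philadelphia, 1999.

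\bibitem{JNV} J.~Jauhiainen, Y.~Nabou, T.~Valkonen, Dynamic inverse problems:
Online regularisation theory, arXiv:2605.26022 (2026).

\bibitem{KR} O.~Kjellqvist, A.~Rantzer, Minimax adaptive estimation for finite
sets of linear systems, Proc. American Control Conference, 2022.

\bibitem{La} P.~K.~Lamm, A survey of regularization methods for first-kind
Volterra equations, in: Surveys on Solution Methods for Inverse Problems,
Springer, Vienna, 2000, 53--82.

\bibitem{Le} O.~V.~Lepskii, On a problem of adaptive estimation in Gaussian white
noise, Theory Probab. Appl., 35 (1990), 454--466.

\bibitem{Li} N.~Littlestone, Learning quickly when irrelevant attributes abound:
a new linear-threshold algorithm, Machine Learning, 2 (1988), 285--318.

\bibitem{MP} P.~Math\'e, S.~V.~Pereverzev, Geometry of linear ill-posed problems
in variable Hilbert scales, Inverse Problems, 19 (2003), 789--803.

\bibitem{OK} Yu.~S.~Osipov, A.~V.~Kryazhimskii, Inverse Problems for Ordinary
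Differential Equations: Dynamical Solutions, Gordon and Breach, 1995.

\bibitem{R} A.~G.~Ramm, Discrepancy principle for DSM, arXiv preprint,
March 2006.

\bibitem{SST} N.~Srebro, K.~Sridharan, A.~Tewari, On the universality of online
mirror descent, Advances in Neural Information Processing Systems, 24 (2011).

\bibitem{Ti} E.~C.~Titchmarsh, The zeros of certain integral functions,
Proc. London Math. Soc. (2), 25 (1926), 283--302.

\end{thebibliography}

\end{document}
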